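# An active set method for boundary control problems with interior state constraints: stretched exponential convergence without regularization

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49M25, 65K10, 65N30, 90C34.

*Key words and phrases.* Optimal control, state constraints, boundary control, active set method, convergence rate, mesh independence.

**Abstract.** We study a linear-quadratic Neumann boundary control problem in two or three dimensions, with control bounds and a pointwise state constraint in an interior subdomain. It is solved by an active set method that involves no regularization. Each step solves the control problem with the state constraint imposed at finitely many points. It then adds one point, selected by a ratio test from a slowly moving strictly feasible control. Under the Slater condition, the error after $N$ steps is $O(\exp(-cN^\beta))$ for every $\beta<1/7$ in two dimensions and every $\beta<1/12$ in three. The state bound need only be continuous, and nothing is assumed about the contact set or the multiplier. For linear finite elements on quasi-uniform meshes, the iteration error in the control obeys the same bound uniformly in $h$, up to an additive term of order $h|\log h|^{1/2}$. For a three-dimensional example, no rule that adds one point per step converges linearly.

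## 1. Introduction

We are concerned with the iterative solution of the problem

$$
\left.\begin{aligned}
\min\quad &\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Gamma)}^2\\
&-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_{\mathbf n}y=u\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ a.e. on }\Gamma,\qquad y\ge y_c\ \text{ in }\overline{\Omega'},
\end{aligned}\right\}\tag{P}
$$

where $\Omega'\subset\subset\Omega\subset\mathbb R^d$ and $d=2,3$. The data are specified in Section 1.1.

Krumbiegel, Meyer and Rösch [17] discretized (P) by linear finite elements. They obtained the order $h|\log h|^{1/2}$ both with and without a virtual control regularization, so accuracy gives no reason to regularize. In [17, Remark 5.5] they argue that regularization is needed all the same. The dual variables may be non-unique, which produces singular matrices in a direct active set strategy, and a convergence theory for pure state constraints is lacking. We supply such a theory for a suitable active set method. The separation of $\Omega'$ from $\Gamma$, which drives the error analysis in [17], also makes this method fast.

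The basic difficulty is that the multiplier of (P) is a measure, see Casas [6]. The primal-dual active set strategy [5] is therefore usually combined with regularization and path-following [14]. Mesh-dependent growth of its iteration numbers is studied in [20]. Alternatively, one may regard (P) as a semi-infinite program [13] and repeatedly add the most violated constraint, as in Kelley's method [16]. For such exchange methods and their duals, the general rate is $O(1/N)$ in the objective [9, 19, 21]. Linear convergence is proved in [11, 15, 21] when there are finitely many contact points, each with a definite Hessian and a nonzero multiplier. These hypotheses already fail for the test problem of [17], whose state touches a kinked bound along a curve.

The method considered here adds the constraint that blocks the segment from a strictly feasible control to the current iterate. This idea is classical. Veinott [24] keeps the feasible point fixed, while Zoutendijk [25] and Porumbel [22] move it; see also [4]. Our contribution is a particular step length for this point and the convergence analysis. Under the Slater condition we prove

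$$
\|\bar u-u_N\|_{L^2(\Gamma)}\le C\exp(-cN^\beta)\qquad\text{for every }0<\beta<\beta_d:=\frac{2}{d(d+5)},\tag{1.1}
$$

where $\bar u$ solves (P). The estimate is global, holds for every continuous $y_c$, and $c$ does not depend on $y_c$, $y_d$ or $\nu$. To our knowledge, it is the first rate faster than algebraic for an unregularized active set method for (P) that needs no hypothesis on the structure of the solution. If $y_c$ is Lipschitz continuous and the method is applied to the discretization of [17], then

$$
\|\bar u-u_{h,N}\|_{L^2(\Gamma)}\le C\big(\exp(-cN^\beta)+h|\log h|^{1/2}\big)\tag{1.2}
$$

for small $h$. The accuracy of [17] is thus reached after a number of steps, and of imposed state constraints, that is polynomial in $|\log h|$. We also give an example in which any $N$ constraint points leave an error of at least $c\exp(-CN^{1/(d-1)})$. For $d=3$, a stretched exponential is therefore the correct type of rate.

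We do not claim that $\beta_d$ is optimal, and our results do not cover the primal-dual active set strategy. A step of our method solves a problem with finitely many state inequalities, and no point is ever removed. Polylogarithmic bounds could also be sought by applying center-based cutting-plane methods (cf. [12]) or random sampling [7] to a low-rank model of (P). The method below is deterministic, builds no such model and leaves the objective unchanged.

The proof uses no multipliers. We show that the rescaled slacks of the feasible iterates form a matrix with a triangular pattern. A volume argument finds a long run of steps on which its normalized entries are moderate. A Chebyshev polynomial turns this part into a matrix of high rank, whereas analyticity of the states forces the rank to be low unless the error is very small.

Section 2 contains an approximation property of the states and introduces the method. The central counting estimate is proved in Section 3. In Section 4 we deduce (1.1) and a version for general smooth constraints. Section 5 treats the discretized problem, and Section 6 contains the lower bound.

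### 1.1. Assumptions and notations

**Assumption 1.1.** *The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron with boundary $\Gamma$, and $\Omega'\subset\subset\Omega$ is open and nonempty. The data satisfy $y_d\in L^2(\Omega)$, $y_c\in C(\overline{\Omega'})$ and $\nu>0$, and $u_a\le u_b$ are real numbers.*

We write $X=\overline{\Omega'}$, and $\|\cdot\|_\infty$ is the supremum norm on $X$. Let $a(y,v)=\int_\Omega(\nabla y\cdot\nabla v+yv)\,dx$. The state $Su\in H^1(\Omega)$ is defined by $a(Su,v)=\int_\Gamma uv\,ds$ for all $v\in H^1(\Omega)$. The set of controls, the reduced objective and the slack are

$$
U=\{u\in L^2(\Gamma):u_a\le u\le u_b\},\qquad
j(u)=\tfrac12\|Su-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Gamma)}^2,\qquad
s(u)=(Su-y_c)|_X .
$$

**Assumption 1.2.** *There is $\hat u\in U$ with $\gamma:=\min_X s(\hat u)>0$.*

By the maximum principle, $Su_b\ge Su$ for all $u\in U$. For (P) we may and do take $\hat u\equiv u_b$. The letters $c,C$ denote generic positive constants.

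## 2. The states and the active set method

### 2.1. Polynomial approximation of the states

Fix open sets with $X\subset D_0\subset\subset D_1\subset\subset D_2\subset\subset\Omega$. Given a partition of a subset of $\mathbb R^d$ into $m$ pieces, let $\Pi_p$ be the space of functions that coincide on each piece with a polynomial of degree at most $p$. The following low-rank property is of a familiar type, cf. [3].

**Lemma 2.1.** *There are a partition of $X$ into $m$ Borel sets, a constant $C$, and spaces $\mathcal V_p\subset\Pi_p$, $p\ge1$, with $\dim\mathcal V_p\le2m(p+1)^{d-1}$, such that every $w\in L^2(D_1)$ with $\Delta w=w$ in $D_1$ satisfies*

$$
\|w\|_\infty\le C\|w\|_{L^2(D_1)},\qquad
\inf_{v\in\mathcal V_p}\|w-v\|_\infty\le C2^{-p}\|w\|_{L^2(D_1)} .
$$

*Proof.* The function $w(x)\cos t$ is harmonic in $D_1\times\mathbb R$. The derivative estimates for harmonic functions [10, Section 2.2] give

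$$
|\partial^\alpha w|\le C\,C_1^{|\alpha|}\,|\alpha|!\,\|w\|_{L^2(D_1)}\quad\text{on }D_0 .
$$

Cover $X$ by $m$ balls in $D_0$ of radius at most $1/(2dC_1)$, and choose a subordinate partition. On each ball, the Taylor polynomial of degree $p$ at the center has an error of at most $C2^{-p}\|w\|_{L^2(D_1)}$. Since $\partial_d^2w=w-\sum_{i<d}\partial_i^2w$, this polynomial is determined linearly by the derivatives with $|\alpha|\le p$ and $\alpha_d\le1$. There are at most $2(p+1)^{d-1}$ of them. ∎

### 2.2. The method

We describe the method in a general setting that also covers the discrete problem. In this setting $X\subset\mathbb R^d$ is compact, $U$ is convex, $j:U\to[0,\infty)$ is convex, $S:U\to C(X)$ is affine, $y_c\in C(X)$, and Assumption 1.2 holds. We require that

$$
\min\{j(u):u\in U,\ s(u)\ge0\text{ on }A\}\tag{P$_A$}
$$

has a solution for each finite set $A\subset X$. This is the case for (P). Put

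$$
\theta_n=\frac1{(n+1)\log^2(n+2)},\qquad \kappa=\prod_{n\ge1}(1-\theta_n).
$$

The numbers $\theta_n<1/2$ are decreasing and summable, so $0<\kappa<1$.

**Algorithm 2.2.** Set $A_1=\emptyset$ and $z_1=\hat u$. For $n=1,2,\dots$:

1. Compute a solution $u_n$ of (P$_A$) with $A=A_n$.
2. Find a point $x_n$ at which $\displaystyle r_n:=\max_{x\in X}\frac{-s(u_n)(x)}{s(z_n)(x)}$ is attained. If $r_n\le0$, stop.
3. Set $A_{n+1}=A_n\cup\{x_n\}$ and
$$
\tilde u_n=\frac{r_nz_n+u_n}{r_n+1},\qquad z_{n+1}=\frac{r_nz_n+\theta_nu_n}{r_n+\theta_n}.
$$

Thus $\tilde u_n$ is the last feasible point on the segment from $z_n$ to $u_n$, and $x_n$ is a blocking constraint. If the algorithm stops, then $u_n$ is feasible and hence optimal. In that case we put $\tilde u_l=u_l=u_n$ for all $l\ge n$.

Let $u_N^*$ be the element of $\{\tilde u_1,\dots,\tilde u_N\}$ with the smallest objective value. The values $j(u_n)$ are nondecreasing lower bounds for the optimal value. Hence

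$$
\delta_N:=j(u_N^*)-j(u_N)
$$

is a computable bound for the error in the objective.

**Lemma 2.3.** *Algorithm 2.2 is well defined. Suppose that it does not stop in steps $1,\dots,N$, and set*

$$
Z_1=1,\qquad Z_{n+1}=Z_n(1+\theta_n/r_n),\qquad W_n=Z_n(1+1/r_n),\qquad g_n=W_n\,s(\tilde u_n).
$$

*Then, for $n\le N$,*

$$
g_n\ge0\ \text{ on }X,\qquad g_n(x_n)=0,\tag{2.1}
$$

$$
g_n(x_i)\ge\kappa\Big(\gamma+\theta_N\sum_{l<n}g_l(x_i)\Big)\quad\text{for }i<n,\tag{2.2}
$$

$$
\delta_N\le j(\hat u)/W_n .\tag{2.3}
$$

*Proof.* Let $\omega_n=Z_ns(z_n)$, so that $\omega_1\ge\gamma$. If $\omega_n>0$ on $X$, then $r_n$ is defined, and (2.1) follows from its definition. As $s$ is affine,

$$
g_n=\omega_n+\frac{Z_n}{r_n}s(u_n),\qquad
\omega_{n+1}=\omega_n+\theta_n\frac{Z_n}{r_n}s(u_n)=(1-\theta_n)\omega_n+\theta_ng_n .
$$

Hence $\omega_{n+1}>0$, and the algorithm is well defined by induction. Solving the recursion gives $\omega_n\ge\kappa(\omega_1+\sum_{l<n}\theta_lg_l)$. For $i<n$ we have $s(u_n)(x_i)\ge0$ and therefore $g_n(x_i)\ge\omega_n(x_i)$. This proves (2.2).

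In the same way,

$$
W_n\tilde u_n=\hat u+\sum_{l<n}\theta_l\frac{Z_l}{r_l}u_l+\frac{Z_n}{r_n}u_n,\tag{2.4}
$$

and the coefficients on the right add up to $W_n$. Convexity and $0\le j(u_l)\le j(u_N)$ yield $j(\tilde u_n)\le j(\hat u)/W_n+j(u_N)$, which implies (2.3). ∎

The sum in (2.2) is what we gain by moving $z_n$. At every earlier point, the new slack dominates the average of all previous slacks, up to a logarithmic factor when $n$ is comparable to $N$. We show next that this cannot continue for long unless $W_n$ becomes very large.

## 3. A counting estimate

### 3.1. Two auxiliary results

**Lemma 3.1.** *Let $V$ be a space of real functions on a finite set $Y$, with $\dim V\le k$. Let $P_1,\dots,P_N\in V$ satisfy $0\le P_n\le B$, and let $0<\vartheta\le1/N$. Put*

$$
\sigma_n=1+\vartheta\sum_{l<n}P_l,\qquad K_n=\max_Y\frac{P_n}{\sigma_n}.
$$

*Then $\prod_{n=1}^N(1+\vartheta K_n)\le(1+B)^k$.*

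*Proof.* The sets $\mathcal B_n=\{v\in V:|v|\le\sigma_n\text{ on }Y\}$ are symmetric convex bodies in $V$, and

$$
\mathcal B_{n+1}\supset\mathcal B_n+\vartheta[-P_n,P_n].
$$

Let $P_n\ne0$. By symmetry, $[-P_n/K_n,P_n/K_n]$ is a longest chord of $\mathcal B_n$ parallel to $P_n$. Adding the segment $\vartheta[-P_n,P_n]$ thus lengthens every parallel chord by a factor of at least $1+\vartheta K_n$. Fubini's theorem gives

$$
\operatorname{vol}\mathcal B_{n+1}\ge(1+\vartheta K_n)\operatorname{vol}\mathcal B_n,
$$

which is trivial for $P_n=0$. Finally, $\mathcal B_{N+1}\subset(1+B)\mathcal B_1$. ∎

The second lemma compares a triangular determinant with singular values, as is done in [8].

**Lemma 3.2.** *Let $F$ be a real $\ell\times\ell$ matrix and $E\ge\max\{2,\ell^2\}$. Suppose that $|F_{in}|\le1$ for $i<n$, that $F_{nn}\ge E$ for all $n$, and that $|F_{in}|\le E^3$ for all $i,n$. Then $\operatorname{rank}F\ge\ell/6$.*

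*Proof.* Let $F'$ be the triangular matrix obtained by setting the entries with $i<n$ to zero. In the spectral norm, $\|F-F'\|\le\ell$ and $\|F'\|\le\ell E^3$. If $\rho=\operatorname{rank}F$, then at most $\rho$ singular values of $F'$ exceed $\ell$. Consequently,

$$
E^\ell\le\det F'\le(\ell E^3)^\rho\,\ell^{\ell-\rho}\le E^{3\rho+\ell/2}.\qquad∎
$$

### 3.2. The estimate

We now apply a polynomial to the entries of a matrix of low rank. This device is known from Alon's work on perturbed identity matrices [1].

**Proposition 3.3.** *In the situation of Lemma 3.1, let $N\ge2$, and let $Y=\{x_1,\dots,x_N\}\subset\mathbb R^d$ be partitioned into at most $m$ pieces. Suppose that $1\in V\subset\Pi_p+\mathbb R\varphi$, where $p\ge1$ and $\varphi$ is an arbitrary function on $Y$. Assume that*

$$
P_n(x_n)\le1\quad\text{for all }n,\qquad P_n(x_i)\ge2\sigma_n(x_i)\quad\text{for }i<n.\tag{3.1}
$$

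*Then, with $R=\lceil k\log(1+B)\rceil$ and a constant $C$ depending only on $d$,*

$$
N\le C\,m\,p^d\,R^{(d+3)/2}\Big(\frac{\log^2N}{\vartheta N}\Big)^{(d+1)/2}.\tag{3.2}
$$

*Proof.* Since $\vartheta N\le1$, we may assume $N\ge R$.

*Step 1: a run of steps with moderate entries.* Choose $R$ disjoint blocks in $\{1,\dots,N\}$, each consisting of $\lfloor N/R\rfloor\ge N/(2R)$ consecutive indices. By Lemma 3.1, one block $I_0$ satisfies $\prod_{n\in I_0}(1+\vartheta K_n)\le e$. Let $\sigma=\sigma_{\min I_0}\in V$. Because $\sigma_n\le\sigma_{n+1}\le(1+\vartheta K_n)\sigma_n$, we have

$$
1\le\sigma\le\sigma_n\le e\sigma\qquad\text{for }n\in I_0 .
$$

Moreover, $\vartheta\sum_{n\in I_0}K_n\le e-1$. At least half of the indices in $I_0$ therefore satisfy $K_n\le4(e-1)R/(\vartheta N)$. Let $I$ be the set of these indices. Then $\ell:=|I|\ge N/(4R)$, and since $4e(e-1)<19$,

$$
0\le P_n/\sigma\le K:=\frac{19R}{\vartheta N}\quad\text{on }Y,\qquad n\in I.\tag{3.3}
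$$

*Step 2: a matrix of high rank.* Let $T_q$ be the Chebyshev polynomial of degree $q=\lceil\sqrt K\log(2N^2)\rceil$, and set

$$
Q(t)=T_q\Big(1+\frac{2(2-t)}K\Big),\qquad E=Q(1).
$$

On $[2,K]$ we have $|Q|\le1$. On $[0,2]$,

$$
Q(t)=\cosh\Big(2q\operatorname{arsinh}\sqrt{(2-t)/K}\Big),
$$

and this function is decreasing. As $\operatorname{arsinh}t\ge t/2$ on $[0,1]$, we obtain $E\ge\frac12e^{q/\sqrt K}\ge N^2$. The concavity of $\operatorname{arsinh}$ on $[0,\infty)$ and $\cosh2t\le2\cosh^2t$ give $Q(0)\le2E^2\le E^3$.

Consider the matrix

$$
F_{in}=Q\big(P_n(x_i)/\sigma(x_i)\big),\qquad i,n\in I .
$$

By (3.1) and (3.3), the argument of $Q$ lies in $[2,K]$ for $i<n$, in $[0,1]$ for $i=n$, and in $[0,K]$ in all cases. Lemma 3.2 yields

$$
\operatorname{rank}F\ge N/(24R).
$$

*Step 3: an upper bound for the rank.* Multiplying row $i$ by $\sigma(x_i)^q$ does not change the rank. Column $n$ then consists of values of $\sigma^qQ(P_n/\sigma)$. This function is a linear combination of products of $q$ elements of $V$, so it belongs to $\sum_{t=0}^q\varphi^t\,\Pi_{qp}$. Hence

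$$
\frac N{24R}\le\operatorname{rank}F\le m(q+1)(qp+1)^d .
$$

Inserting $q\le C\sqrt K\log N$ and the value of $K$ proves (3.2). ∎

The function $\varphi$ will be the state bound. It enters only as one more variable, which is why its smoothness plays no role.

## 4. Convergence analysis

### 4.1. Estimates in the general setting

We work in the setting of Section 2.2 and assume that $\|Su\|_\infty\le M$ for all $u\in U$. If the algorithm stops within $N$ steps, then $\delta_N=0$. Otherwise we put

$$
\Lambda=\gamma^{-1}\max_{n\le N}W_n,\qquad L=\log(e+\Lambda).
$$

By (2.1), $y_c(x_i)=(S\tilde u_i)(x_i)$. Hence

$$
s(u)(x_i)\le2M\qquad\text{for }u\in U,\ i\le N.\tag{4.1}
$$

In particular, $\gamma\le2M$ and $\Lambda\ge1/(2M)$. Together with (2.3), this gives

$$
\delta_N\le\frac{j(\hat u)}{\gamma\Lambda},\qquad \frac1\Lambda\le(1+2eM)\,e^{-L}.\tag{4.2}
$$

**Lemma 4.1.** *Suppose that the algorithm does not stop within $N\ge2$ steps. Let $X$ be partitioned into $m$ pieces, and let $\mathcal V\subset\Pi_p$, $p\ge1$, be a space of dimension at most $k$ with*

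$$
\inf_{v\in\mathcal V}\|Su-v\|_\infty\le\frac{\kappa}{8\Lambda}\qquad\text{for all }u\in U.\tag{4.3}
$$

*Then, with $C$ depending only on $d$ and $M$,*

$$
N\le C\,m\,p^d\,\big((k+2)L\big)^{(d+3)/2}\log^{2d+2}N .
$$

*Proof.* The points $x_1,\dots,x_N$ are distinct by (2.1) and (2.2). Let $V$ be the restriction of $\mathcal V+\operatorname{span}\{1,y_c\}$ to $Y=\{x_1,\dots,x_N\}$, and put $G_n=4g_n/(\kappa\gamma)$. By (4.3), $G_n$ is within $1/2$ of an element of $V$. Adding $1/2$ to that element, we find $P_n\in V$ with

$$
G_n\le P_n\le G_n+1\quad\text{on }Y .
$$

From (2.1) and (4.1) we get $P_n(x_n)\le1$ and $0\le P_n\le B:=1+8M\Lambda/\kappa$.

Let $\vartheta=\kappa\theta_N/2$, so that $c\log^{-2}N\le\vartheta N\le1/2$. For $i<n$, (2.2) implies

$$
P_n(x_i)\ge4+2\vartheta\sum_{l<n}G_l(x_i)\ge3+2\vartheta\sum_{l<n}P_l(x_i)\ge2\sigma_n(x_i).
$$

Thus Proposition 3.3 applies with $\varphi=y_c$ and $R\le C(k+2)L$. ∎

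**Proposition 4.2.** *Let $\mathcal V_p$ be the spaces of Lemma 2.1. Suppose that, for some $\eta\ge0$ and all $u\in U$, $p\ge1$,*

$$
\|Su\|_\infty\le M,\qquad \inf_{v\in\mathcal V_p}\|Su-v\|_\infty\le M2^{-p}+\eta.\tag{4.4}
$$

*For each $0<\beta<\beta_d$ there are $c,C>0$, depending only on $d,m,M,\beta$, such that*

$$
\delta_N\le C\,\frac{j(\hat u)}\gamma\,\big(\exp(-cN^\beta)+\eta\big)\qquad\text{for all }N\ge1 .
$$

*Proof.* We may assume that the algorithm does not stop within $N$ steps. By (4.2), it suffices to show

$$
1/\Lambda\le C\big(\exp(-cN^\beta)+\eta\big).\tag{4.5}
$$

This is clear if $N=1$ or if $\eta\ge\kappa/(16\Lambda)$. In the remaining case, take the least $p\ge1$ with $M2^{-p}\le\kappa/(16\Lambda)$. Then (4.3) holds for $\mathcal V_p$, and we have $p\le CL$ and $\dim\mathcal V_p\le CL^{d-1}$. Lemma 4.1 yields

$$
N\le CL^{d+d(d+3)/2}\log^{2d+2}N=CL^{1/\beta_d}\log^{2d+2}N .
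$$

Hence $L\ge cN^\beta$, and (4.5) follows from (4.2). ∎

### 4.2. The rate of convergence

We can now prove the main result.

**Theorem 4.3.** *Let Assumptions 1.1 and 1.2 hold with $\hat u\equiv u_b$, and let $0<\beta<\beta_d$, where $\beta_2=1/7$ and $\beta_3=1/12$. There are $c,C>0$, depending only on $\Omega,\Omega',u_a,u_b,\beta$, such that Algorithm 2.2 applied to (P) satisfies*

$$
\frac\nu2\|u_N-\bar u\|_{L^2(\Gamma)}^2+\frac\nu2\|u_N^*-\bar u\|_{L^2(\Gamma)}^2
\le\delta_N\le C\,\frac{j(u_b)}\gamma\,\exp(-cN^\beta)\tag{4.6}
$$

*for all $N\ge1$. The controls $u_N^*$ are feasible for (P).*

*Proof.* The set $S(U)$ is bounded in $L^2(\Omega)$. By Lemma 2.1, (4.4) holds with $\eta=0$, and Proposition 4.2 gives the second inequality. Feasibility of $u_N^*$ follows from (2.1).

Since $j$ is strongly convex and $\bar u$ is optimal,

$$
j(u_N^*)-j(\bar u)\ge\tfrac\nu2\|u_N^*-\bar u\|_{L^2(\Gamma)}^2 .
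$$

Since $\bar u$ is feasible for the subproblem solved by $u_N$,

$$
j(\bar u)-j(u_N)\ge\tfrac\nu2\|u_N-\bar u\|_{L^2(\Gamma)}^2 .
$$

Adding these estimates completes the proof. ∎

The state equation has entered only through Lemma 2.1. Finite smoothness gives the following result, valid for every $d\ge1$ and without strong convexity.

**Corollary 4.4.** *In the setting of Section 2.2, let $r\ge1$ be an integer. Suppose that the functions $Su$, $u\in U$, have $C^r$ extensions to $\mathbb R^d$ whose derivatives of orders $0,\dots,r$ are uniformly bounded. Then $\delta_N=O(N^{-r\beta})$ for every $0<\beta<\beta_d$.*

*Proof.* Partition $X$ by a grid of width $ce^{-L/r}$. For small $c$, Taylor's theorem gives (4.3) with $\mathcal V=\Pi_r$ and $m,k\le Ce^{dL/r}$. By Lemma 4.1,

$$
N\le Ce^{L/(r\beta_d)}L^{(d+3)/2}\log^{2d+2}N .
$$

Thus $e^L\ge cN^{r\beta}$, and (4.2) applies. ∎

In particular, the method converges faster than any power of $N$ if the state equation in (P) is replaced by a coercive elliptic equation whose coefficients are smooth near $X$.

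## 5. Error estimate for the discretized problem

Let $\{\mathcal T_h\}$ be a shape-regular, quasi-uniform family of simplicial triangulations of $\Omega$. Let $V_h$ be the space of continuous piecewise linear functions, and $I_h$ the nodal interpolation. The discrete state $S_hu\in V_h$ satisfies $a(S_hu,v)=\int_\Gamma uv\,ds$ for all $v\in V_h$. Let $j_h$ be the functional $j$ with $S_h$ in place of $S$, and $U_h=U\cap V_h|_\Gamma$. The unregularized discrete problem of [17] is

$$
\min\{j_h(u):u\in U_h,\ S_hu\ge y_c\text{ on }X\}.\tag{P$_h$}
$$

We use the interior estimate of Schatz and Wahlbin [23, Theorem 5.1]. If $w\in H^1(\Omega)$ is continuous in $\Omega$, and $w_h\in V_h$ satisfies $a(w-w_h,v)=0$ for all $v\in V_h$, then for small $h$

$$
\|w-w_h\|_\infty\le C\big(|\log h|\,\|w-I_hw\|_{L^\infty(D_0)}+\|w-w_h\|_{L^2(\Omega)}\big).\tag{5.1}
$$

A direct comparison of $S_hu$ with $Su$ by (5.1) gives second order only for sufficiently regular controls. However, Proposition 4.2 only needs $S_hu$ to be close to *some* exact solution. We construct one by a superapproximation argument in the manner of [18].

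**Lemma 5.1.** *There are $h_0,C>0$ with the following property. For $h\le h_0$ and $u\in L^2(\Gamma)$ there is $w\in H^2(\Omega)$ with $\Delta w=w$ in $D_1$ and*

$$
\|w\|_{L^2(\Omega)}\le C\|u\|_{L^2(\Gamma)},\qquad
\|S_hu-w\|_\infty\le Ch^2|\log h|\,\|u\|_{L^2(\Gamma)} .
$$

*Proof.* Let $\|u\|_{L^2(\Gamma)}=1$ and $y_h=S_hu$, so that $\|y_h\|_{H^1(\Omega)}\le C$. Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $D_2$, and set $w_h=I_h(\chi y_h)$. For small $h$, we have $w_h=y_h$ on $X$.

Let $v\in V_h$. The function $I_h(\chi v)$ vanishes on $\Gamma$, so $a(y_h,I_h(\chi v))=0$. Integration by parts then gives

$$
a(w_h,v)=a(w_h-\chi y_h,v)+a\big(y_h,\chi v-I_h(\chi v)\big)-\int_\Omega(2\nabla\chi\cdot\nabla y_h+y_h\Delta\chi)\,v\,dx .
$$

Elements of $V_h$ have vanishing second derivatives on each cell. Hence $\|\chi v-I_h(\chi v)\|_{H^1(\Omega)}\le Ch\|v\|_{H^1(\Omega)}$, and the same holds for $y_h$. With the inverse inequality $h\|v\|_{H^1(\Omega)}\le C\|v\|_{L^2(\Omega)}$, we obtain

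$$
|a(w_h,v)|\le C\|v\|_{L^2(\Omega)} .
$$

If a nodal basis function $\psi$ is supported in $D_2$, then $a(w_h,\psi)=a(y_h,\psi)=0$. Let $v'$ be obtained from $v$ by deleting these basis functions. For small $h$, the cells on which $v'$ does not vanish lie outside $D_1$. Equivalence of norms on each cell yields

$$
|a(w_h,v)|=|a(w_h,v')|\le C\|v'\|_{L^2(\Omega)}\le C\|v\|_{L^2(\Omega\setminus D_1)} .
$$

By the Riesz theorem, there is $f$ with $f=0$ in $D_1$ and $\|f\|_{L^2(\Omega)}\le C$ such that $a(w_h,v)=\int_\Omega fv\,dx$ for all $v\in V_h$.

Let $w$ solve $-\Delta w+w=f$ with $\partial_{\mathbf n}w=0$. Then $w_h$ is its Galerkin approximation. Since $\Omega$ is convex, $\|w\|_{H^2(\Omega)}\le C$ and $\|w-w_h\|_{L^2(\Omega)}\le Ch^2$. Interior regularity in $D_1$ gives $\|w-I_hw\|_{L^\infty(D_0)}\le Ch^2$. Now (5.1) proves the claim. ∎

**Theorem 5.2.** *Let Assumptions 1.1 and 1.2 hold, and let $0<\beta<\beta_d$. There are $h_0,c,C>0$, independent of $h$ and $N$, such that the following holds for $h\le h_0$. Problem (P$_h$) has a unique solution $\bar u_h$, and the iterates $u_{h,N}$ of Algorithm 2.2 for (P$_h$), started from $\hat u\equiv u_b$, satisfy*

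$$
\|\bar u_h-u_{h,N}\|_{L^2(\Gamma)}\le C\big(\exp(-cN^\beta)+h|\log h|^{1/2}\big).\tag{5.2}
$$

*If in addition $y_c\in C^{0,1}(\bar\Omega)$, then*

$$
\|\bar u-u_{h,N}\|_{L^2(\Gamma)}+\|S\bar u-S_hu_{h,N}\|_{L^2(\Omega)}\le C\big(\exp(-cN^\beta)+h|\log h|^{1/2}\big).\tag{5.3}
$$

*The right-hand sides are of order $h|\log h|^{1/2}$ after $O(|\log h|^{1/\beta})$ steps.*

*Proof.* By (5.1), $\|(S-S_h)u_b\|_\infty\to0$. For small $h$, the control $u_b$ is thus a Slater point of (P$_h$) with margin at least $\gamma/2$, and $\bar u_h$ exists and is unique. The values $j_h(u_b)$ are bounded.

By Lemmas 5.1 and 2.1, the operator $S_h$ satisfies (4.4) with $\eta=Ch^2|\log h|$ and $M$ independent of $h$. Proposition 4.2 bounds the discrete gap by $C(\exp(-cN^\beta)+h^2|\log h|)$. The first inequality in (4.6) holds for (P$_h$) by the same proof, and taking square roots gives (5.2).

For Lipschitz continuous $y_c$, the hypotheses of [17, Theorem 5.4] are met. That theorem states

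$$
\|\bar u-\bar u_h\|_{L^2(\Gamma)}+\|S\bar u-S_h\bar u_h\|_{L^2(\Omega)}\le Ch|\log h|^{1/2}
$$

for small $h$. Together with (5.2) and the uniform boundedness of $S_h$, this yields (5.3). ∎

**Remark 5.3.** Suppose that $X$ is a union of cells and $y_c$ is linear on each of them. A quotient of affine functions with positive denominator attains its maximum over a simplex at a vertex. The ratio test is then a single pass through the nodes.

**Remark 5.4.** The subproblems need not be solved exactly. The proof of (4.5) uses only that $u_n\in U$ and $s(u_n)\ge0$ on $A_n$. If each such $u_n$ is optimal up to an error $\tau$ in the objective, then (2.4) gives

$$
j(\tilde u_n)-j(\bar u)\le\tau+j(\hat u)/W_n .
$$

For (P$_h$), the projected gradient method reaches $\tau=h^2$ in $O(|\log h|)$ iterations, because the condition number of $j_h$ is bounded. Each iteration needs two discrete PDE solves. One further solve per step represents $u\mapsto(S_hu)(x_n)$ by a boundary function, so the projections involve no PDE. A feasible control of (P$_h$) within $Ch|\log h|^{1/2}$ of $\bar u_h$ is therefore found with $O(|\log h|^{1+1/\beta})$ PDE solves. This count excludes the cost of the projections.

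## 6. An example limiting the rate

We finally show that no selection of points can give an exponent larger than $1/(d-1)$, even for smooth data.

**Theorem 6.1.** *Let $\Omega$, $\Omega'$ and $\nu$ be as in Assumption 1.1, and let $u_a=-1$, $u_b=1$. There are $y_d\in C_c^\infty(\Omega)$ and a quadratic polynomial $y_c$ for which Assumption 1.2 holds and the following is true. For every $N\ge1$ and every $A\subset X$ with at most $N$ points, the solution $u_A$ of (P$_A$) satisfies*

$$
j(\bar u)-j(u_A)\ge c\exp(-CN^{1/(d-1)}),\qquad
\|\bar u-u_A\|_{L^2(\Gamma)}\ge c\exp(-CN^{1/(d-1)}),
$$

*with $c,C>0$ independent of $N$ and $A$.*

*Proof.* Write points of $\mathbb R^d$ as $x=(x',t)$ with $t\in\mathbb R$. After a translation, $\Sigma=[-b,b]^{d-1}\times\{0\}\subset\Omega'$ for some $b>0$.

The spherical means of a solution of $\Delta y=y$ equal its value at the center times a positive function of the radius. Hence there is a radial $\zeta\in C_c^\infty(\mathbb R^d)$ with small support such that $\int_\Omega\zeta(x-\xi)y(x)\,dx=y(\xi)$ for all states $y$ and all $\xi\in\Sigma$. Set

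$$
y_d(x)=-\int_\Sigma\zeta(x-\xi)\,d\xi,\qquad y_c(x',t)=-t^2 .
$$

The strong maximum principle gives $Su_b>0$ in $\Omega$, so Assumption 1.2 holds. Moreover,

$$
j(u)-j(0)=\int_\Sigma Su\,d\xi+\tfrac12\|Su\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Gamma)}^2 .\tag{6.1}
$$

The control $0$ is feasible, and all feasible states are nonnegative on $\Sigma$. Thus $\bar u=0$.

Given $A$, put $\ell=\lceil N^{1/(d-1)}\rceil$. Since $(\ell+1)^{d-1}>N$, there is a trigonometric polynomial

$$
H(x')=\sum_{\alpha\in\{0,\dots,\ell\}^{d-1}}a_\alpha e^{i\pi\alpha\cdot x'/b},\qquad \sum_\alpha|a_\alpha|^2=1,
$$

with $H(x')=0$ for all $(x',t)\in A$. Expand $|H|^2=\sum_{|\alpha|_\infty\le\ell}c_\alpha e^{i\pi\alpha\cdot x'/b}$. Then $c_0=1$, $|c_\alpha|\le1$ and $c_{-\alpha}=\overline{c_\alpha}$. The real function

$$
w(x',t)=\sum_{|\alpha|_\infty\le\ell}c_\alpha e^{i\pi\alpha\cdot x'/b}\cosh\Big(t\sqrt{1+\pi^2|\alpha|_2^2/b^2}\Big)
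$$

solves $\Delta w=w$, and $\int_\Sigma w\,d\xi=|\Sigma|$. On the slab $|t|\le\operatorname{diam}\Omega$, the quantities $|w|$, $|\nabla w|$ and $|\partial_t^2w|$ are bounded by $E=e^{C\ell}$. For $(x',t)\in A$ we have $w(x',0)=\partial_tw(x',0)=0$, so $|w(x',t)|\le Et^2$.

For $0<\varepsilon\le1/E$, the control $u=-\varepsilon\,\partial_{\mathbf n}w$ thus lies in $U$, and its state $-\varepsilon w$ satisfies the constraints on $A$. By (6.1),

$$
j(u_A)-j(\bar u)\le-\varepsilon|\Sigma|+C\varepsilon^2E^2 .
$$

The choice $\varepsilon=cE^{-2}$ with small $c$ proves the first estimate. The second follows because $j$ is Lipschitz continuous on $U$. ∎

**Remark 6.2.** For optimally placed points, the exponent $1/(d-1)$ is attained under Assumptions 1.1 and 1.2. Indeed, a multiplier $\mu\ge0$ of (P) satisfies $j(u)\ge j(\bar u)+\int_Xs(u)\,d\mu$ for all $u\in U$. By Tchakaloff's theorem [2], there is a quadrature rule for $\mu$ with positive weights and at most $\dim\mathcal V_p+2$ nodes that is exact on $\mathcal V_p+\operatorname{span}\{1,y_c\}$. If $A$ is its set of nodes, Lemma 2.1 gives $j(\bar u)-j(u_A)\le C2^{-p}$ with $|A|\le Cp^{d-1}$. This choice requires knowledge of $\mu$. Algorithm 2.2 does not, and its exact worst-case exponent, which lies between $\beta_d$ and $1/(d-1)$, remains open.

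## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18:3–15, 2009.

[2] C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 134:3035–3040, 2006.

[3] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.*, 95:1–28, 2003.

[4] W. Ben-Ameur and J. Neto. Acceleration of cutting-plane and column generation algorithms: applications to network design. *Networks*, 49:3–17, 2007.

[5] M. Bergounioux and K. Kunisch. Primal-dual strategy for state-constrained optimal control problems. *Comput. Optim. Appl.*, 22:193–224, 2002.

[6] E. Casas. Boundary control of semilinear elliptic equations with pointwise state constraints. *SIAM J. Control Optim.*, 31:993–1006, 1993.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

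[8] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37:455–466, 2013.

[9] A. Eftekhari and A. Thompson. Sparse inverse problems over measures: equivalence of the conditional gradient and exchange methods. arXiv:1804.10243, 2018.

[10] L. C. Evans. *Partial Differential Equations*. AMS, Providence, 2nd edition, 2010.

[11] A. Flinth, F. de Gournay, and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. arXiv:1906.09919, 2019.

[12] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[13] R. Hettich and K. O. Kortanek. Semi-infinite programming: theory, methods, and applications. *SIAM Rev.*, 35:380–429, 1993.

[14] M. Hintermüller and K. Kunisch. Path-following methods for a class of constrained minimization problems in function space. *SIAM J. Optim.*, 17:159–187, 2006.

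[15] A. Hnatiuk and D. Walter. Lazifying point insertion algorithms in spaces of measures. arXiv:2508.03459, 2025.

[16] J. E. Kelley. The cutting-plane method for solving convex programs. *J. Soc. Indust. Appl. Math.*, 8:703–712, 1960.

[17] K. Krumbiegel, C. Meyer, and A. Rösch. A priori error analysis for state constrained boundary control problems. Part II: Full discretization. WIAS Preprint 1394, Berlin, 2009.

[18] J. A. Nitsche and A. H. Schatz. Interior estimates for Ritz-Galerkin methods. *Math. Comp.*, 28:937–958, 1974.

[19] A. Oustry and M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. arXiv:2307.14181, 2023.

[20] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[21] K. Pieper and D. Walter. Linear convergence of accelerated conditional gradient algorithms in spaces of measures. arXiv:1904.09218, 2019.

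[22] D. Porumbel. Projective cutting-planes. *SIAM J. Optim.*, 30:1007–1032, 2020.

[23] A. H. Schatz and L. B. Wahlbin. Interior maximum norm estimates for finite element methods. *Math. Comp.*, 31:414–442, 1977.

[24] A. F. Veinott. The supporting hyperplane method for unimodal programming. *Oper. Res.*, 15:147–152, 1967.

[25] G. Zoutendijk. Nonlinear programming: a numerical survey. *SIAM J. Control*, 4:194–210, 1966.
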